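# The Budget Exponent of Equilibrium Verification in Fixed-budget Quadratic Voting

Claude

*Autonomous unpublished manuscript*

## Abstract

In fixed-budget *Quadratic Voting* (QV), each agent has $B$ credits and pays $x^2$ credits to cast $x$ votes on an outcome. Georgescu, Fox, Gautier and Wooldridge showed that, with $m$ outcomes and one winner, a beneficial deviation can be detected in time $O(m^2B^{3/2})$. Their algorithm solves a knapsack problem of capacity $B$ for each of about $\sqrt B$ possible winning scores. We determine how far the exponent $3/2$ can be lowered, assuming the Strong Exponential Time Hypothesis (SETH) and allowing factors polynomial in the input length. With one winner, the optimal exponent is $1/2$. Our main result concerns the extension in which the $k$ highest-scoring outcomes are adopted, $k$ is part of the input, and utilities are additive. There the same algorithmic approach still works, and its exponent $3/2$ is optimal. Reductions that fix the winning score cannot give an exponent above $1$. Ours stores a third of the variables of a Boolean formula in the winning score itself.

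## 1 Introduction

A voter in a QV election chooses both which outcomes to promote and the score at which they should win. A high winning score makes support expensive, while a low one makes it expensive to push rivals down. Georgescu et al. (2024) handle these two choices separately. They try every possible winning score and, for each, select the winners by dynamic programming over the budget. This decides whether a profile is a pure Nash equilibrium (NE) in time proportional to $\sqrt B\cdot B$. We ask whether both factors are needed. The answer depends on how many outcomes are elected.

**Related work:** QV is due to Lalley and Weyl (2018). Eguia et al. (2019) treat several alternatives, and Posner and Stephanopoulos (2017) replace money by credits. Georgescu et al. (2024) combine these variants and give the bound above, which is the best published bound we know. Their mechanism has one winner. QV ballots have also been implemented for participatory budgeting, where several projects win (Wellings et al. 2023). Our multiple-winner model uses additive utilities, as in Meir et al. (2008). Sornat, Vassilevska Williams and Xu (2021) prove fine-grained lower bounds for a different voting rule.

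The closest lower bound is that of Abboud et al. (2022) for Subset Sum. Bringmann, Dürr and Węgrzycki (2026) obtain higher exponents for problems with several capacities, such as multi-machine scheduling. A QV ballot has only one capacity, so the extra hardness must come from the choice of winning score.

We borrow three tools. Following Abboud et al., we check consistency with the average-free sets of Behrend (1946). We multiply long numbers by evaluation and interpolation, as in Toom (1963). We confine unwanted sums to a sparse set by giving each linear form its own modulus, in the spirit of Ruzsa (2016).

**Our Contributions:** In Section 3, we extend the mechanism to $k$ winners. In Section 4.1, we lower the single-winner bound to $O(m\sqrt B)$ and show, by a short reduction from Subset Sum, that the exponent $1/2$ is optimal under SETH. In Section 4.2, we prove our main result: with $k$ winners, the exponent $3/2$ is achievable and, under SETH, optimal.

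## 2 Preliminaries

Let $N$ be the set of agents and $\Omega$ the set of outcomes, with $m=|\Omega|$. Agent $i$ has an integer utility $u^i_\omega$ for outcome $\omega$. It casts a ballot $v^i\in\mathbb Z^m$ with $\sum_\omega (v^i_\omega)^2\le B$, where $B\ge1$. The *score* of $\omega$ is $\sum_i v^i_\omega$. In the mechanism of Georgescu et al., one outcome of highest score is drawn uniformly at random, and agents maximise expected utility.

The problem $\mathrm{DEVIATE}_B$ asks whether a given agent has a strictly better ballot in a given profile. The problem $\mathrm{QVNE}_B$ asks whether no agent has one. Numbers are written in binary, and $|I|$ denotes the input length. Upper bounds count arithmetic operations after the votes have been tallied. We write $x_+=\max(x,0)$. Table 1 summarises the results.

**Table 1:** Time needed to detect a beneficial deviation.

| | Georgescu et al. | This paper | Impossible under SETH |
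|---|---|---|---|
| One winner | $O(m^2B^{3/2})$ | $O(mB^{1/2})$ | $B^{1/2-\varepsilon}\,\mathrm{poly}(\lvert I\rvert)$ |
| $k$ winners, $k$ in the input | not studied | $O(m^5B^{3/2})$ | $B^{3/2-\varepsilon}\,\mathrm{poly}(\lvert I\rvert)$ |

SETH (Impagliazzo and Paturi 2001) states that for every $\delta>0$ there is a $q\ge 3$ such that $q$-SAT on $n$ variables cannot be solved in time $O(2^{(1-\delta)n})$. We use two published results.

**Fact 2.1** (Abboud et al. 2022). Under SETH, for every $\varepsilon>0$, Subset Sum with $r$ positive integers and target $T$ cannot be solved in time $T^{1-\varepsilon}\,\mathrm{poly}(r)$.

**Fact 2.2** (Behrend 1946; see Abboud et al. 2022). Fix $r$. For every $\ell$ there are $M=2^{\ell+o(\ell)}$ and a set $\mathcal A\subseteq\{0,\dots,M-1\}$ of size $2^\ell$ in which $x_1+\dots+x_r=rx$ implies $x_1=\dots=x_r=x$. The set is computable in time $\mathrm{poly}(M)$.

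## 3 Fixed-budget multiple-winner QV

**Definition 3.1** (Fixed-budget $k$-winner QV). Ballots and scores are as in Section 2.

1. The $k$ outcomes of highest score are elected. Ties for the last places are broken uniformly at random.
2. An agent's utility is the expected sum of its utilities for the elected outcomes.

We write $\mathrm{DEVIATE}^k_B$ and $\mathrm{QVNE}^k_B$ for the corresponding problems. The case $k=1$ is the original mechanism.

**Example 3.1.** Let $k=2$, and suppose that the other agents give four outcomes the scores $9,6,3,0$. To elect the last two at score $V\in[3,7]$, an agent must push the first two down to $V-1$. It pays $(10-V)^2+(7-V)^2+(V-3)^2+V^2$. The cheapest choice is $V=5$, at $58$ credits.

## 4 Computational Complexity

### 4.1 One winner

**Theorem 4.1.** $\mathrm{DEVIATE}_B$ can be decided in $O(m\sqrt B)$ operations, and $\mathrm{QVNE}_B$ in $O(|N|m\sqrt B)$.

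*Proof sketch.* Among the outcomes that would improve the agent's utility, consider one of highest score. If the agent cannot make it the sole winner, then only $O(\sqrt B)$ credits remain after making it a tied winner. Convexity leaves seven winning scores to examine. The full proof is in Appendix A. ∎

**Theorem 4.2.** Under SETH, for every $\varepsilon>0$, neither $\mathrm{DEVIATE}_B$ nor $\mathrm{QVNE}_B$ can be decided in time $B^{1/2-\varepsilon}\,\mathrm{poly}(|I|)$.

*Proof sketch.* Removing an outcome from a tie costs credits linear in its lead. Choosing which outcomes to remove encodes Subset Sum with a target of about $\sqrt B$. See Appendix A. ∎

### 4.2 Several winners

The algorithm of Georgescu et al. extends with the same dependence on $B$.

**Theorem 4.3.** For every $k$, $\mathrm{DEVIATE}^k_B$ can be decided in $O(m^5B^{3/2})$ operations, and $\mathrm{QVNE}^k_B$ in $O(|N|m^5B^{3/2})$.

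*Proof.* Let $s_\omega$ be the score from the other agents. A ballot moves the $k$-th highest score by at most $\sqrt B$. Enumerate its final value $V$, the number $a$ of outcomes above $V$, and the number $b$ of outcomes at $V$, where $a<k\le a+b$. Each outcome then has three options:

- above $V$, with cost $(V+1-s_\omega)_+^2$ and value $u^i_\omega$;
- at $V$, with cost $(V-s_\omega)^2$ and value $u^i_\omega(k-a)/b$;
- below $V$, with cost $(s_\omega+1-V)_+^2$ and value $0$.

Dynamic programming over the outcomes, the two counts and the credits spent maximises the value in $O(m^3B)$ operations. ∎

**Theorem 4.4** (Main result). Under SETH, for every $\varepsilon>0$ and $d\ge1$ there is a $k$ such that neither $\mathrm{DEVIATE}^k_B$ nor $\mathrm{QVNE}^k_B$ can be decided in time $O(B^{3/2-\varepsilon}|I|^d)$.

We first describe the reduction informally. The agent must lift $k$ outcomes from scores $-y$ to a common score $-t$, and must push one rival below them. It pays $(t-y_0)^2+\sum(y-t)^2$, where $y_0$ is a constant. For fixed $t$ this is a knapsack constraint, whose $\log B$ bits can check the consistency of $\log B$ Boolean variables. We store a further $\frac12\log B$ variables in $t$. This raises three difficulties.

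1. Every assignment stored in $t$ must cost the same, so the chosen outcomes must jointly cancel $t^2$. Each outcome can encode only a small fraction of $t$, or there would be too many outcomes. We split the multiplication by polynomial evaluation.
2. Checking this multiplication uses as many bits of the budget as $t$ provides. We let the quadratic price itself penalise wrong claims about $t$, so that the same bits can also check other variables.
3. An outcome contributes exactly $y^2-2yt$, and the two coefficients cannot be chosen separately. We design $y$ so that all unwanted terms fall in a small set of digits, and we enumerate their totals.

Given a $q$-CNF formula $\varphi$ on $n$ variables and an integer $g\ge1000q$, Appendix B builds a list of $k$-winner elections with profiles. All agents but one are indifferent among the outcomes. The following lemmas, proved there, hold for large $n$.

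**Lemma 4.1** (Size). The number $k$ depends only on $q$ and $g$. The list can be written down in time $2^{O(q/g)n}$, and every budget is at most $2^{(2/3+O(q/g))n}$. The implied constants are absolute.

**Lemma 4.2** (Completeness). If $\varphi$ is satisfiable, then the remaining agent has a beneficial deviation in some election of the list.

**Lemma 4.3** (Soundness). If that agent has a beneficial deviation in some election of the list, then $\varphi$ is satisfiable.

*Proof of Theorem 4.4.* We may assume $\varepsilon<1$. Take $q$ from SETH with $\delta=\varepsilon/2$. In our elections, the profile is an NE exactly when the remaining agent has no beneficial deviation. By the three lemmas, an algorithm of the stated speed for either problem would decide $\varphi$ in time $2^{(1-2\varepsilon/3+O(dq/g))n}$. For large $g$, this is $O(2^{(1-\varepsilon/2)n})$, a contradiction. ∎

## 5 Conclusions and Future Work

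Under SETH, the $B^{3/2}$ bound of Georgescu et al. can be improved by a factor of $B$ for their mechanism, and by no higher power of $B$. Once the number of winners is part of the input, its exponent cannot be improved at all.

Our reduction needs a very large constant $k$, which grows with the permitted degree $d$. It leaves open the complexity for small values such as $k=2$. We have also not optimised the factor $m^5$ in Theorem 4.3.

---

# Supplementary Material

## A One winner

Let $s_\omega$ be the score from the other agents. The cheapest ballot that makes $W$ the set of highest-scoring outcomes, at score $V$, costs
$$\mathrm{cost}(V,W)=\sum_{\omega\in W}(V-s_\omega)^2+\sum_{\omega\notin W}(s_\omega+1-V)_+^2 .$$

### Proof of Theorem 4.1

Subtract the agent's current expected utility from all its utilities. A set $W$ is then beneficial exactly when its total utility is positive. Call an outcome *good* if its utility is positive. If there is none, answer no.

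Otherwise, let $\omega^*$ be a good outcome of highest score $s^*$, with ties broken towards higher utility. Put $d=V-s^*$ and
$$f(V)=d^2+\sum_{\omega\ne\omega^*}(s_\omega-V)_+^2 .$$
Then $\mathrm{cost}(V+1,\{\omega^*\})=f(V)+2d+1$. Evaluate $f$ for all $|d|\le\sqrt B+1$. If $\{\omega^*\}$ is affordable, answer yes. Otherwise,
$$B-f(V)\le 2d\quad\text{for every integer }V.\tag{1}$$

Suppose that $(V,W)$ is affordable and beneficial. Every outcome costs at least $(s_\omega-V)_+^2$; call the remainder of its cost its *excess*. If $d\ge0$, each good winner has excess at least $d^2$. For either sign of $d$, it follows that $f(V)\le \mathrm{cost}(V,W)\le B$. By (1), $d\ge0$, and the total excess is at most $B-f(V)+d^2\le d^2+2d$.

If $d\le2$, the total excess is at most $8$.

If $d\ge3$, then both $2d^2$ and $(d+1)^2$ exceed $d^2+2d$. So $W$ contains exactly one good outcome, and its score is $s^*$. We may take it to be $\omega^*$. We may also remove from $W$ every other outcome with $s_\omega<V$. Let $e_\omega=0$ on $W$ and $e_\omega=1$ elsewhere, and put
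$$h(x)=(x-s^*)^2+\sum_{\omega\ne\omega^*}(s_\omega+e_\omega-x)_+^2 .$$
Then $h(V)\le B$. For every integer $x$, the value $h(x)$ is the price of a ballot whose winners are $\omega^*$ and a subset of $W\setminus\{\omega^*\}$. Any such ballot is beneficial.

Both $f$ and $h$ are strictly convex, and $f'(x-1)\le h'(x)\le f'(x)$. Hence $h$ has an integer minimiser in $\{V_0-1,\dots,V_0+2\}$, where $V_0$ is an integer minimiser of $f$. Since $f(V_0)\le B$, the value $V_0$ lies in the range already evaluated.

It therefore suffices to maximise the total utility of $W$ in seven cases:

- $d\in\{0,1,2\}$, with total excess at most $B-f(V)+d^2\le 8$;
- $V\in\{V_0-1,\dots,V_0+2\}$ and $f(V)\le B$, with $\omega^*\in W$ and the excess of the other outcomes at most $B-f(V)\le2\sqrt B$.

Each case is a knapsack problem with two options per outcome and capacity $O(\sqrt B)$, so it takes $O(m\sqrt B)$ operations. Running the test for every agent decides $\mathrm{QVNE}_B$. ∎

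### Proof of Theorem 4.2

Take a Subset Sum instance $a_1,\dots,a_r\in[1,T]$ with $A=\sum_j a_j\ge T$. Create the following outcomes:

- for each $j$, an outcome with score $s_j=ra_j$ and utility $-2a_j$;
- an outcome $\omega^*$ with score $-rA$ and utility $2(A-T)+1$;
- an outcome $\omega_0$ with score $0$ and utility $0$.

Let $B_0=(rA)^2+\sum_j s_j^2$ and $B=B_0+2rT+r$. Each score is cast by its own indifferent agent. The remaining agent currently makes $\omega_0$ the sole winner at score $1$, which costs $\sum_j s_j^2+1\le B$.

Consider a ballot with winning score $V$, and let $J\subseteq\{1,\dots,r\}$ index the numbered outcomes that lose. The ballot is beneficial exactly when $\omega^*$ is among the winners and $a(J):=\sum_{j\in J}a_j\ge T$. It then costs at least
$$(rA+V)^2+\sum_j(s_j+\mathbf 1_{j\in J}-V)_+^2 .$$
This function of $V$ is convex. For $V\le r$ it equals $B_0+2ra(J)+|J|-2V|J|+(r+1)V^2$, which is minimised at $V=|J|/(r+1)$. The cost is therefore at least $B_0+2ra(J)$, which forces $a(J)=T$.

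Conversely, if $a(J)=T$, then $V=0$ gives an affordable beneficial ballot. Since $B=O(r^4T^2)$, Fact 2.1 completes the proof. ∎

## B Several winners

Fix $q\ge3$ and $g\ge1000q$. A *constant* may depend on $q$ and $g$. Asymptotic notation refers to $n\to\infty$ and is uniform over all states defined below. The exception is $O(q/g)$, whose implied constant is absolute.

Section B.1 lays out the digits. Sections B.2 and B.3 encode $\varphi$ in a system whose coefficients can be chosen freely. Section B.4 realises those coefficients by squares, and Section B.5 builds the elections.

### B.1 Positions, equations and chunks

Define the constants
$$P=g^2,\quad L=g^3,\quad G=300g,\quad D=g-2q-601,\quad q_1=3q^2L,\quad \mathcal T=\{0,20,60\},$$
$$\mathcal F=\{s\in\mathbb Z: G<s<P-G,\ \mathrm{dist}(s,g\mathbb Z)\ge q\}.$$
The set $\mathcal F$ is invariant under $s\mapsto P-s$, and $g|\mathcal F|\ge(D+1)P$. Choose a set $\mathcal P$ of $2q_1^2$ primes, each larger than $401g|\mathcal P|$. Let $\Pi$ be their product, and let $K=g\Pi L$.

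A *position* is an integer in $[0,2K)$, used as an exponent. Its *residue* is its value modulo $P$. *Cell* $j$ is $[jP,(j+1)P)$, and *block* $J$ is $[JL,(J+1)L)$. Block $J$ is

- *dead* if $J$ is within distance $5$ of $\mathcal T$ modulo some prime in $\mathcal P$;
- *active* if $J$ is at distance more than $200$ from $0$ modulo every prime in $\mathcal P$;
- *used* if it is active and $5\Pi\le J\le K/L-5\Pi$.

No active block is dead. The first two properties are invariant under adding $K/L$ to $J$. At most a $1/g$ fraction of the blocks is inactive.

For a used block $J$, put $\tau_J=JL+DP$ and $I_J=[JL-P,\tau_J)\cap\mathbb Z$. These sets are pairwise disjoint. The cells $Jg,\dots,Jg+D-2$ are the *inner cells* of $J$. All of them except the lowest are *digit cells*.

**Equations.** Each equation $e$ has its own position $\mathrm{pos}(e)$. A used block $J$ has two kinds.

- There is a *lower equation* at each position of block $J$ with residue in $\mathcal F$.
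- There is an *upper equation* $i$ for each $i\in I_J$. If $i$ lies in an inner cell and has residue in $\mathcal F$, then $\mathrm{pos}(i)=K+i$. The others receive distinct remaining positions of block $K/L+J$ with residue in $\mathcal F$. There is room because $|I_J|=(D+1)P\le g|\mathcal F|$.

**Chunks.** We divide the variables of $\varphi$ into *chunks* of $\ell$ variables, adding dummy variables if needed. There is

- a *digit chunk* $(j,s)$ for each digit cell $j$ and each $s\in\mathcal F$;
- an *upper chunk* $\zeta$ for each $\zeta\in\bigcup_J I_J$;
- a *lower chunk* for each lower equation.

Each kind has $(1-O(q/g))K$ members, so we can take
$$K\ell=(1/3+O(q/g))\,n.\tag{2}$$

Let $r$ be the number of $q$-element sets of chunks that contain a given chunk. Take $\mathcal A$ and $M$ from Fact 2.2, and identify the assignments of each chunk with $\mathcal A$. Our number base is the even integer $R=2\ell M$. Thus $R=2^{\ell+o(\ell)}$ and $M=o(R)$. Put $Z=R^P$. Let $\Delta$ be the product of $\zeta'-\zeta$ over all pairs $\zeta<\zeta'$ in $\bigcup_J I_J$.

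### B.2 Parties

We define a constant number $k$ of *parties*, each with a set of *states*. Each state will become an outcome. A state has two integers $F$ and $H$, and an integer *load* $f_e$ on each equation $e$.

A *choice* selects one state per party, and a bar denotes a sum over the choice. With $\Lambda=k+1$, put
$$\Phi(t)=\Lambda t^2-2t\bar F+\bar H .$$

A *table* $a$ for a used block $J$ gives each digit cell $j$ of $J$ a polynomial $a_j(z)=\sum_{s\in\mathcal F}a_{j,s}z^s$ with $a_{j,s}/\Delta\in\mathcal A$. It therefore assigns the digit chunks of $J$. It is also a claim that cell $j$ of $t$ holds the number $\alpha_j=a_j(R)Z^j$.

For a digit cell $j$ and $s\in\mathcal F$, put $\sigma_{(j-1)P+s}(a)=2Z^{2j}a_{j,P-s}$. Put $\sigma_i(a)=0$ for all other $i\in I_J$. For $i$ in an inner cell, put
$$\psi_i(a)=\sigma_i(a)+2R^i\sum_{j:\ jP>i}\alpha_j ,$$
where $j$ ranges over the digit cells of $J$. Put $\psi_i(a)=0$ for all other $i\in I_J$.

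Parties are built from three *modules*. The contributions of a party's modules are added, and unspecified contributions are zero.

- **Row$(J)$** chooses a table $a$ for $J$. It contributes the loads $f_{jP+s}=-a_{j,s}$ on upper equations, and
$$H=\sum_j\alpha_j^2+\sum_i f_i\sigma_i(a).$$
- **Eval$(\zeta)$**, for $\zeta\in I_J$, chooses a number $h_j$ for every digit cell $j$ in a block above $J$. Here $h_j$ ranges over the multiples of $\Delta$ from $0$ to the largest possible value of $a_j(\zeta)$, and it is a claim about that value. For each such $j$, the module contributes $Z^{2j}h_j^2$ to $H$, and the loads $f_{(j-1)P+s}=h_j\zeta^{P-s}$ for $s\in\mathcal F$.
- **Flow$(\zeta,w)$**, for $\zeta\in I_J$ and an integer $w$, occurs only together with Row$(J)$ and Eval$(\zeta)$, and uses their $a$ and $h_j$. It contributes the loads $f_i=w\zeta^{\tau_J-1-i}$ for $i\in I_J$, and
$$F=\sum_{JL\le i<\tau_J}f_iR^i=w\,\frac{R^{\tau_J}-\zeta^{DP}R^{JL}}{R-\zeta},\qquad H=2F\sum_jh_jZ^j+\sum_if_i\psi_i(a).$$

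In each formula, $f_i$ and $F$ refer to that module's own contributions.

For a table $a$ of $J$, define numbers $w^\circ_\zeta(a)$, for $\zeta\in I_J$, by the system
$$\sum_{\zeta\in I_J}w^\circ_\zeta(a)\,\zeta^{\tau_J-1-i}=\begin{cases}\Lambda a_{j,s}&\text{if } i=jP+s\text{ for a digit chunk }(j,s),\\0&\text{for all other } i\in I_J.\end{cases}\tag{3}$$
This is a Vandermonde system whose determinant divides $\Delta$. Its solution is unique, integral and $O(M)$.

The parties are as follows.

1. There is a **checker** for every set of $q$ chunks. It has one Row$(J)$ for every block $J$ that owns one of its digit or upper chunks. For each of its upper chunks $\zeta$, it chooses $x\in\mathcal A$ and has Eval$(\zeta)$ and Flow$(\zeta,x)$. For each of its lower chunks, it chooses $x\in\mathcal A$ and puts load $x$ on that equation. We keep only the states that satisfy every clause whose variables all lie in these $q$ chunks.
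2. There is a **supplier** for every upper chunk $\zeta\in I_J$. It chooses $x\in\mathcal A$ and has Row$(J)$, Eval$(\zeta)$ and Flow$(\zeta,w^\circ_\zeta(a)-rx)$.
3. There is a **supplier** for every lower chunk. It chooses $x\in\mathcal A$ and puts load $-rx$ on that equation.
4. There is a **balancer** for every used block $J$. It chooses one table $a$. It has enough copies of Row$(J)$, all using $a$, to bring the total over all parties to $\Lambda$. In addition, take any Eval$(\zeta)$ module of any party and any digit cell $j$ of $J$ for which that module chooses $h_j$. The balancer subtracts what the module would contribute for $j$ if $h_j=a_j(\zeta)$.

All loads, all $h_j$ and all $w$ are $O(M)=o(R)$. Each party has at most $R^{q(L+K/P+1)}=R^{O(q/g)K}$ states.

### B.3 The parties encode the formula

**Lemma B.1.**

(a) If $\varphi$ is satisfiable, there are a choice and an integer $0\le t\le R^{K-9L}$ such that every $\bar f_e=0$ and $\Phi(t)=0$.

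(b) If a choice and an integer $|t|\le R^{K-9L}$ satisfy $\Phi(t)+\frac12\sum_e|\bar f_e|R^{\mathrm{pos}(e)}\le0$, then $\varphi$ is satisfiable.

*Proof.* Fix a choice and an integer $|t|\le R^{K-9L}$. We rewrite $\Phi(t)$ using Lagrange multipliers that depend on $t$.

**Reference tables.** Go through the digit cells from the top. For cell $j$, choose an allowed polynomial $\hat a_j$ such that $\hat\alpha_j=\hat a_j(R)Z^j$ is as close as possible to
$$\rho_j=t-\sum_{j'>j}\hat\alpha_{j'} .$$
Put $\hat\alpha_j=0$ for all other cells, and let $\rho=t-\sum_j\hat\alpha_j$. Then $\rho_{j-1}=\rho_j-\hat\alpha_j$ and $|\rho_{j-1}-\rho|<Z^j$.

**Multipliers.** For a used block $J$, define $\chi_i$ by the polynomial identity
$$\sum_{i\in I_J}\chi_iz^{\tau_J-1-i}=(R^{\tau_J}-z^{DP}R^{JL})\sum_{j\text{ above }J}Z^j\,\frac{\hat a_j(R)-\hat a_j(z)}{R-z}.\tag{4}$$
The right side has exponents only in $[0,P)\cup[DP,DP+P)$, so $\chi_i=0$ on the inner cells. With $\rho^J=t-\sum_{j\text{ above }J}\hat\alpha_j$, put
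$$\lambda_i=\psi_i(\hat a)-2R^i\rho^J\mathbf 1_{i\ge JL}-2\chi_i\qquad(i\in I_J).$$
For $i$ in an inner cell $j$, this simplifies to $\lambda_i=\sigma_i(\hat a)-2R^i\rho_j$. In all cases,
$$\lambda_i=O(R^{K+JL-8L})=o(R^{\mathrm{pos}(i)}).\tag{5}$$

Define the *reduced cost* of a contribution as $H-2tF-\sum_i\lambda_if_i$. Then $\Phi(t)$ equals $\Lambda t^2+\sum_i\lambda_i\bar f_i$ plus the sum of all reduced costs. We compute these in turn.

**Row.** Let $d_j=(\rho_j-\alpha_j)^2-\rho_{j-1}^2$. By the choice of $\hat\alpha_j$, we have $d_j\ge0$. The reduced cost is
$$\sum_j\bigl(d_j+\rho_{j-1}^2-\rho_j^2\bigr)+\sum_i\underbrace{f_i\bigl(\sigma_i(a)-\sigma_i(\hat a)\bigr)}_{E_1}.$$
Every used block has $\Lambda$ Row modules, so the differences of squares telescope to $\Lambda(\rho^2-t^2)$.

**Eval.** Let $\beta_\zeta=\sum_{s\in\mathcal F}\zeta^{P-s}R^s=O(ZR^{-G})$. The reduced cost for cell $j$ is
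$$Z^{2j}\bigl(h_j^2-2h_j\hat a_j(\zeta)\bigr)+2\rho_{j-1}Z^{j-1}\beta_\zeta h_j .$$
Together with the matching term of the balancer, whose table is $a$, this gives
$$Z^{2j}(h_j-\hat a_j(\zeta))^2-\underbrace{Z^{2j}(a_j(\zeta)-\hat a_j(\zeta))^2}_{E_2}+\underbrace{2\rho_{j-1}Z^{j-1}\beta_\zeta(h_j-a_j(\zeta))}_{E_3}.$$

**Flow.** Setting $z=\zeta$ in (4) gives
$$\sum_i\chi_if_i=F\Bigl(t-\rho^J-\sum_{j\text{ above }J}Z^j\hat a_j(\zeta)\Bigr).$$
The terms in $t$ and $\rho^J$ therefore cancel. The reduced cost is a sum of terms of the form $E_1$ and terms of the forms
$$E_4=2FZ^j(h_j-\hat a_j(\zeta))\quad(j\text{ above }J),\qquad E_5=2f_iR^i(\alpha_j-\hat\alpha_j)\quad(i<jP).$$

**The error terms.** Define $\eta\ge0$ by
$$\eta^2=\Lambda\rho^2+\sum_{\text{Row}}\sum_jd_j+\sum_{\text{Eval}}\sum_jZ^{2j}(h_j-\hat a_j(\zeta))^2 .$$

Consider a Row module and write $\delta=\alpha_j-\hat\alpha_j$, so that $d_j=\delta^2-2\delta\rho_{j-1}$. Suppose that $a_j\ne\hat a_j$. Then $|\delta|\ge Z^jR^G$. If $|\rho_{j-1}|\le|\delta|/4$, then $d_j\ge\delta^2/2$. Otherwise, $|\rho|\ge|\delta|/4-Z^j\ge|\delta|/5$. Thus
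$$a_j\ne\hat a_j\ \Longrightarrow\ Z^jR^G\le|\alpha_j-\hat\alpha_j|\le5\eta .\tag{6}$$
The definition of $\eta$ also gives
$$h_j\ne\hat a_j(\zeta)\ \Longrightarrow\ Z^j\le Z^j|h_j-\hat a_j(\zeta)|\le\eta .\tag{7}$$

Each error term has absolute value $o(1)\eta^2$:

- $E_1$ and $E_2$ are $O(R^2Z^{2j})$ for the relevant digit cell $j$. They vanish unless (6) applies.
- $E_3$ vanishes unless (6) or (7) applies. In that case $Z^j\le\eta$ and $|\rho_{j-1}|\le2\eta$, so $E_3=O(R^{1-G})\eta^2$.
- In $E_4$ we have $F=o(Z^j)$, and the term vanishes unless (7) applies.
- In $E_5$ we have $f_iR^i=o(Z^j)$, and the term vanishes unless (6) applies.

The number of error terms is bounded by a constant. Hence
$$\Phi(t)=\sum_i\lambda_i\bar f_i+(1+o(1))\,\eta^2 .\tag{8}$$

**Part (a).** Take all tables and all values $x$ from a satisfying assignment. Set $h_j=a_j(\zeta)$ and $t=\sum_j\alpha_j$. The balancers cancel the Eval loads. The values $x$ cancel between checkers and suppliers. By (3), the remaining Flow loads cancel the Row loads. So every $\bar f_e=0$.

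Distinct allowed values in cell $j$ differ by at least $Z^jR^G$, while the lower cells contribute less than $Z^j$. The reference tables are therefore the chosen tables. Hence $\eta=0$, and $\Phi(t)=0$ by (8).

**Part (b).** By (5) and (8), every $\bar f_e=0$ and $\eta=0$. By (6) and (7), all tables agree with $\hat a$, and all $h_j=\hat a_j(\zeta)$. So the Eval loads cancel.

The upper equations and the uniqueness in (3) now show that, for each $\zeta$, the values $w$ in the Flow$(\zeta,\cdot)$ modules sum to $w^\circ_\zeta(\hat a)$. Thus the $r$ checkers of $\zeta$ choose values that sum to $r$ times the supplier's value. The lower equations say the same about lower chunks. By Fact 2.2, all checkers agree on every chunk. Every clause is examined by some checker, so the common assignment satisfies $\varphi$. ∎

### B.4 Realising the states by squares

Partition the positions into three sets:

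- $\mathcal E$: the positions in active blocks with residue in $\mathcal F$. This set contains every $\mathrm{pos}(e)$.
- $\mathcal S$: the positions in blocks that are not dead, with residue in $200g+g\mathcal T+[0,g]$. These residues lie in $[200g,261g]$.
- $\mathcal W$: all other positions.

Then $|\mathcal S|+|\mathcal W|=O(q/g)K$.

An integer *lives on* a set of positions if it is a sum of parts $x_I$, one for each maximal interval $I$ of the set, where $x_I$ is a multiple of $R^{\min I}$ and $x_I=o(R^{\max I+1})$. This property is preserved by negation and by sums of a constant number of terms. An integer that lives on $\mathcal W$ is called *waste*.

Put $c=R^{K+200g}/2$. Number the parties $p=1,\dots,k$, and put $\gamma_p=k(k^2+1)^p$.

**Lemma B.2.** For each party $p$ one can compute an integer $\kappa_p=c+\gamma_pR^K/2+O(R^{K-G})$, and for each of its states an integer $C$, with the following properties. Both $F$ and $C$ are $o(R^{K-10L})$, the number $2cC$ lives on $\mathcal S$, and
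$$Q:=(\kappa_p+F+C)^2-\kappa_p^2=H+\sum_ef_eR^{\mathrm{pos}(e)}+2cC+\Theta,\tag{9}$$
where $\Theta$ is waste.

*Proof.* We set
$$C=Y+X,\qquad 2\kappa_p=2c+\gamma_pR^K+b+b',$$
where $b$ and $b'$ depend only on the party. The numbers $Y$ and $b$ produce the terms that involve the $h_j$. The numbers $X$ and $b'$ produce all other terms. We often use the fact that every position with residue below $200g$ lies in $\mathcal W$.

**Step 1: the terms involving the $h_j$.** The party has at most $q$ Eval modules, with distinct points $\zeta$. For each digit cell $j$, interpolate a polynomial $Y_j$ of degree less than $q$ with $Y_j(\zeta)=h_j$ for each of these modules. Here $h_j=0$ if the module makes no choice for $j$, and $Y_j=0$ if there are no such modules. Since $\Delta$ divides every $h_j$, the coefficients are integers of size $O(M)$. Put
$$Y=\sum_jY_j(R)Z^j,\qquad b=R^{K-P}\sum_\zeta\ \sum_{s=G-q}^{P-G}\zeta^{P-s}R^s .$$

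Expand $bY$ as a polynomial in $R$. For $s\in\mathcal F$, the coefficient at position $K+(j-1)P+s$ is $\sum_\zeta\zeta^{P-s}Y_j(\zeta)$. This is exactly the party's Eval load on the equation at that position. All other coefficients are $o(R)$ and have residues in $[G-q,P-G+q]\setminus\mathcal F$, so they are waste.

For a Flow module with contribution $F_\zeta$,
$$2F_\zeta Y-2F_\zeta\sum_jh_jZ^j=2w(R^{\tau_J}-\zeta^{DP}R^{JL})\sum_jZ^j\frac{Y_j(R)-Y_j(\zeta)}{R-\zeta}.$$
The right side has coefficients $O(R^2)$ at residues below $q$, so it is waste. The terms $Z^{2j}h_j^2$ of $H$ are waste for the same reason.

**Step 2: what remains.** Let $H'$ be $H$ without the terms $Z^{2j}h_j^2$ and $2F_\zeta\sum_jh_jZ^j$ of the party's Eval and Flow modules. Let $f'_e$ be $f_e$ without the loads of its Eval modules. A balancer's subtracted terms remain in $H'$ and $f'_e$. Put
$$\Xi=H'+\sum_ef'_eR^{\mathrm{pos}(e)}-(2c+\gamma_pR^K+b)F-F^2 .$$

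The party's Row modules and lower loads involve at most $q$ used blocks. Let $J$ and $J'$ range over them. Then:

- the lower loads live on the blocks $J$;
- the upper loads and $(2c+\gamma_pR^K+b)F$ live on the blocks $K/L+J-1$ and $K/L+J$;
- $H'$ and $F^2$ live on the blocks $J+J'$ and $J+J'+1$.

These are at most $3q^2$ blocks, with indices in $[5\Pi,2K/L-5\Pi]$. So we can write $\Xi=\sum_l\xi_lR^{\theta_l}$ with $|\xi_l|<R$, using at most $q_1$ positions $\theta_l$ that depend only on the party. We will split each position as $\theta_l=\mu_l+\nu_l$ and put
$$X=\sum_l\xi_lR^{\mu_l},\qquad b'=\sum_lR^{\nu_l}.$$
Then $b'X$ equals $\Xi$ plus cross terms.

**Step 3: splitting the positions.** We use the following observation.

> $(*)$ Modulo any integer above $200$, for every $x$ there is an $a\in\mathcal T$ such that $x-a$ is at distance more than $5$ from $\mathcal T$.

Indeed, if both $x$ and $x-60$ are within $5$ of $\mathcal T$, then $x$ is within $5$ of $60$. Then $x-20$ is within $5$ of $40$.

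*The residue of $\mu_l$.* Write $\theta_l=gx+x'$ with $0\le x'<g$. By $(*)$, choose $a\in\mathcal T$ such that $x-200-a$ is at distance more than $5$ from $\mathcal T$ modulo $g$. Give $\mu_l$ the residue $ga+x'$. Then $\nu_l\equiv g(x-a)\pmod P$, and the positions $\nu_l+jP+[0,q)$ lie in $\mathcal W$.

*The block of $\mu_l$.* Let $J_l$ be the block of $\theta_l$. We must choose the block $x_l$ of $\mu_l$. Consider the forms
$$J_l-x_l+x_{l'}\ \ (l\ne l'),\qquad J_l-x_l+J,\qquad x_l+J,$$
where $J$ ranges over the blocks of the party's Flow modules. Assign each form its own prime in $\mathcal P$. At least one prime is left over.

Modulo each prime, set all the unknowns to $100$, with one exception: if the prime belongs to a form, choose that form's $x_l$ as follows.

- For the first two kinds, use $(*)$ to put the form in $\mathcal T$ while keeping $x_l$ at distance more than $5$ from $\mathcal T$.
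- For the third kind, take $x_l\equiv-J$. This has the same two effects, because $J$ is active.

By the Chinese remainder theorem, these residues are attained by some $x_l\in[J_l/2,J_l/2+\Pi)$. Place $\mu_l$ in the lowest cell of block $x_l$. Then $0<\mu_l,\nu_l<K-11L$, which gives the stated bounds on $\kappa_p$ and $C$. The bound on $F$ holds because used blocks satisfy $J\le K/L-5\Pi$. Moreover:

1. every block within distance $5$ of the value of a form is dead;
2. block $K/L+x_l$ is not dead;
3. blocks $K/L+x_l-1$ and $K/L+x_l$ are inactive, because of the leftover prime.

**Step 4: collecting terms.** The number $2cY$ has coefficients $o(R)$ at residues $200g+[0,q)$ in active blocks, so it lives on $\mathcal S$. By property 2 and the choice of residues, $2cX$ also lives on $\mathcal S$. Expanding the square gives
$$Q=2cC+bY+2FY+b'X+(2c+\gamma_pR^K+b)F+F^2+\bigl[\gamma_pR^KC+C^2+b'Y+bX+b'F+2FX\bigr].$$
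The bracket and the cross terms of $b'X$ are waste:

- $\gamma_pR^KC$ and $C^2$ have coefficients $O(R^2)$ at residues at most $122g$.
- $b'Y$ has coefficients $o(R)$ at the positions $\nu_l+jP+[0,q)$.
- $bX$ lives on residues $[G-q,P-G+61g]$ in the blocks of property 3.
- $b'F$, $2FX$ and the cross terms of $b'X$ live on blocks within distance $2$ of the value of a form. These blocks are dead by property 1.

Replacing $b'X$ by $\Xi$ and applying Step 1 gives (9). ∎

### B.5 The elections

Call an integer *admissible* for a set of positions if it is a sum of parts $x_I$, one for each maximal interval $I$, with $R^{\min I}\mid x_I$ and $|x_I|\le R^{\max I+1}/20$. A *guess* is a pair of integers $(C_0,\Theta_0)$ such that $|C_0|\le R^{K-10L}$, $2cC_0$ is admissible for $\mathcal S$, and $\Theta_0$ is admissible for $\mathcal W$.

There are at most $R^{|\mathcal S|+|\mathcal W|}$ guesses. By Lemma B.2, for large $n$ the pair $(\bar C,\bar\Theta)$ is a guess for every choice.

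We build one election for each guess. Put
$$\gamma_0=\tfrac1k\sum_{p\ge1}\gamma_p,\qquad U_0=2cC_0+\Theta_0,\qquad U^*=U_0+k\gamma_0R^{3K},$$
$$y_0=-\sum_p\kappa_p-C_0,\qquad B=y_0^2+\sum_p\kappa_p^2+U_0 .$$

The outcomes are *items* and one *rival*. Each item has a number $y$ and a label $\gamma$. Its score from the other agents is $-y$.

- Each state of party $p$ is an item with $y=\kappa_p+F+C$, label $\gamma_p$ and utility $Q-H+\gamma_pR^{3K}$.
- There are $k$ *default items* with $y=c+\gamma_0R^K/2-R^{K-1}$, label $\gamma_0$ and utility $\gamma_0R^{3K}$. One of them has an additional utility of $U_0-1$.
- The rival has score $-y_0-1$ and utility $-mR^{4K}$.

Each score is cast by its own indifferent agent, who can afford it. The listed utilities are those of the remaining agent.

Let $W$ be a set of $k$ items and let $|t|\le c/2$. The agent can elect $W$ by lifting its items to $-t$ and pushing the rival down to $-t-1$. This costs
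$$\mathrm{pay}(W,t)=(t-y_0)^2+\sum_{W}(y-t)^2 .$$
As a quadratic in $t$, this is minimised at $t^*=(y_0+\sum_Wy)/\Lambda=O(R^K)$. For $t=O(R^K)$,
$$\mathrm{pay}(W,t)-B=2c\Bigl(\sum_Wy-\sum_p\kappa_p\Bigr)+O(R^{2K})=cR^K\Bigl(\sum_W\gamma-k\gamma_0+o(1)\Bigr).\tag{10}$$

For the default items, $\sum_Wy-\sum_p\kappa_p=-(k+o(1))R^{K-1}$. So the first expression in (10) is negative at $t=0$. We let the agent's current ballot be this one. Its utility is $U^*-1$.

Now let $W$ be a choice, and let $\Delta U$ be its utility minus $U^*$. By (9) and direct expansion,
$$\Delta U=\sum_e\bar f_eR^{\mathrm{pos}(e)}+2c(\bar C-C_0)+(\bar\Theta-\Theta_0),\tag{11}$$
$$\mathrm{pay}(W,t)-B=\Phi(t)+\Delta U-2t(\bar C-C_0).\tag{12}$$

**Proof of Lemma 4.1.** The number of parties depends only on $q$ and $g$. There are $R^{O(q/g)K}$ guesses and $R^{O(q/g)K}$ outcomes. Every number has $O(n)$ bits and is computable in polynomial time from the state and the guess. Also $B=O(R^{2K+400g})$. The claims follow from (2) and $R=2^{\ell+o(\ell)}$. ∎

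**Proof of Lemma 4.2.** Take the choice and the integer $t$ from Lemma B.1(a), and take the guess $(\bar C,\bar\Theta)$. By (11) and (12), the agent obtains utility $U^*$ at a cost of exactly $B$. ∎

**Proof of Lemma 4.3.** Consider a beneficial ballot. If it elected the rival with positive probability, that probability would be at least $1/m$, and the expected utility would be negative. So the rival is never elected. Some set $W$ of $k$ items that is elected with positive probability then has utility above $U^*-1$, and hence at least $U^*$.

Let $-t$ be the lowest final score in $W$. The rival ends at $-t-1$ or below, so
$$(t-y_0)_+^2+\sum_W(y-t)_+^2\le B .$$
The left side is convex in $t$. It agrees with $\mathrm{pay}(W,t)$ on $[-c/2,c/2]$, which contains $[t^*-1,t^*+1]$. After replacing $t$ by the integer nearest to $t^*$, we therefore have $\mathrm{pay}(W,t)\le B$.

*The set $W$ is a choice.* Apart from the terms $\gamma R^{3K}$, all item utilities are $O(R^{2K})$. So the utility bound gives $\sum_W\gamma\ge k\gamma_0$, and (10) gives the reverse inequality. Suppose that $W$ has $n_0$ default items and $n_p$ items of party $p$. Then
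$$\sum_{p\ge1}kn_p(k^2+1)^p=(k-n_0)\sum_{p\ge1}(k^2+1)^p .$$
Comparing digits in base $k^2+1$ gives $kn_p=k-n_0$ for all $p\ge1$. The case $n_0=k$ has utility $U^*-1$. Hence $n_0=0$ and every $n_p=1$. It follows that $t^*=(\bar F+\bar C-C_0)/\Lambda$, so $|t|\le R^{K-9L}$.

*The parts of (11) cannot cancel.* The right side of (11) is a sum of parts $x_I$ on disjoint intervals, where each equation position counts as its own interval. Each part satisfies $R^{\min I}\mid x_I$ and $|x_I|\le R^{\max I+1}/10$. If $x_I$ is the highest nonzero part, the absolute values of the lower parts sum to at most $R^{\min I}/5\le|x_I|/5$. Since $\Delta U\ge0$, this gives
$$\Delta U\ge\tfrac12\sum_e|\bar f_e|R^{\mathrm{pos}(e)}+c\,|\bar C-C_0| .$$
Substituting into (12) and using $2|t|\le c$, we obtain
$$\Phi(t)+\tfrac12\sum_e|\bar f_e|R^{\mathrm{pos}(e)}\le0 .$$
By Lemma B.1(b), $\varphi$ is satisfiable. ∎
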